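# An Exact Time–Space Trade-off for Cycle Counting with Distance-Restricted GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

The $d$-DRFWL(2) GNNs of Zhou, Feng, Wang and Zhang store an embedding for each pair of nodes within distance $d$. On graphs with $n$ nodes and maximum degree $\Delta$ they use $O(n\Delta^d)$ space and $O(n\Delta^{2d})$ time. They count cycles up to length 6 for $d=2$, and only up to length 7 for every $d\ge3$. We determine how long a cycle can be counted with given resources. For integers $1\le d\le s$ we introduce $(d,s)$-DRFWL(2) GNNs, which store the same pairs, run in $O(n\Delta^s)$ time, and node-level count all cycles and paths of length at most $d+s$. We prove unconditionally that $d+s$ is optimal among tuple-based networks of any order and depth, including networks that select their tuples adaptively. In particular, the budget of $d$-DRFWL(2) suffices for $3d$-cycles, and the optimal time for $\ell$-cycles in this class is $n\Delta^{\lceil \ell/2\rceil}$. We also show that the unmodified 2-DRFWL(2) GNNs count every connected substructure that FWL(2) counts, with the single exception of the 7-cycle.

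## 1 Introduction

Cycle counting is a standard measure of the expressive power of graph neural networks (GNNs) [2, 3]. Message passing networks count no cycles. The 2-dimensional Folklore Weisfeiler-Leman test, FWL(2), counts cycles up to length 7 [4, 5], but it takes $O(n^3)$ time per iteration even on sparse graphs.

Zhou et al. [1] reduced this cost by keeping only node pairs within distance $d$. Their main result is that the resulting $d$-DRFWL(2) GNNs node-level count up to 6-cycles when $d=2$, and up to 7-cycles when $d\ge 3$. Increasing $d$ further raises the cost and yields no longer cycle. Longer cycles can be reached by enumerating them [6], which takes up to $n\Delta^{\ell-1}$ time for length $\ell$. This leaves a quantitative question: **with $O(n\Delta^d)$ space and $O(n\Delta^s)$ time, what is the longest cycle that a GNN can count?**

We show that the answer is $d+s$. The pairs stored by $d$-DRFWL(2) are already enough, and only the aggregation has to change.

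**Main contributions.**

1. We define $(d,s)$-DRFWL(2) GNNs and prove that they **node-level count all cycles and paths of length at most $d+s$** (Theorem 4.1). Table 1 lists some cases.
2. We prove a **matching lower bound** for a general class of tuple-based networks (Theorem 4.3). It needs no complexity assumption.
3. We **classify the connected substructures counted by the original $d$-DRFWL(2) GNNs** for every $d\ge2$ (Theorem 4.5). This replaces the finite list of patterns in [1].

**Table 1.** Cycle counting power and worst-case cost per layer, up to constant factors. Space is the number of stored embeddings.

| Model | Cycle lengths | Space | Time |
|---|---|---|---|
| I²-GNN [3] | $\le 6$ | $n\Delta^4$ | $n\Delta^5$ |
| 2-DRFWL(2) [1] | $\le 6$ | $n\Delta^2$ | $n\Delta^4$ |
| $d$-DRFWL(2), $d\ge3$ [1] | $\le 7$ | $n\Delta^d$ | $n\Delta^{2d}$ |
| Local 2-GNN [7] | $\le 7$ | $n^2$ | $n^2\Delta$ |
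| $(\ell-2)$-loopy WL [6] | $\le\ell$ | $n$ | $n\Delta^{\ell-1}$ |
| **This paper**, $(3,3)$ | $\le 6$ | $n\Delta^3$ | $n\Delta^3$ |
| **This paper**, $(3,4)$ | $\le 7$ | $n\Delta^3$ | $n\Delta^4$ |
| **This paper**, $(d,2d)$ | $\le 3d$ | $n\Delta^d$ | $n\Delta^{2d}$ |
| **This paper**, $(\lfloor\ell/2\rfloor,\lceil\ell/2\rceil)$ | $\le\ell$ | $n\Delta^{\lfloor \ell/2\rfloor}$ | $n\Delta^{\lceil \ell/2\rceil}$ |

## 2 Preliminaries

### 2.1 Notations

Graphs are finite, simple and undirected unless they are called multigraphs. The input graph $G$ has $n$ nodes, maximum degree $\Delta\ge1$ and shortest-path distance $\operatorname{dist}$. An $\ell$-cycle or $\ell$-path has $\ell$ edges. Multisets are written $\{\!\!\{\cdot\}\!\!\}$. Constants in $O(\cdot)$ may depend on $d$, $s$ and $\ell$.

For a connected graph $S$, let $C(S,G)$ be the number of subgraphs of $G$ isomorphic to $S$. Let $C(S,u,G)$ be the number of those that contain the node $u$. Our results also hold if $u$ must occupy a prescribed position in $S$.

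**Definition 2.1** ([1, 2, 3]). A class of functions *graph-level counts* $S$ if any two graphs with different values of $C(S,G)$ are separated by a function in the class. It *node-level counts* $S$ if the same holds for pairs $(G,u)$ and the values $C(S,u,G)$.

### 2.2 Homomorphism counts

A homomorphism is a map that sends edges to edges. We write $\hom(F,r;G,u)$ for the number of homomorphisms $F\to G$ with $r\mapsto u$, and $\operatorname{inj}(F,r;G,u)$ for the number of injective ones. A *quotient* $S/\mathcal P$ is obtained from a partition $\mathcal P$ of $V(S)$ into independent sets by identifying each part to a node and merging parallel edges. Möbius inversion [8, Section 5.2.3] gives integers $\mu_{\mathcal P}$, independent of $G$ and $u$, with

$$\operatorname{inj}(S,r;G,u)=\sum_{\mathcal P}\mu_{\mathcal P}\hom(S/\mathcal P,r;G,u).\tag{1}$$

Moreover, $C(S,u,G)=\sum_r\operatorname{inj}(S,r;G,u)/|\mathrm{Aut}(S)|$. To node-level count $S$, it therefore suffices to obtain the rooted homomorphism counts of its quotients.

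We use two further results.

**Fact 2.2** (Neuen [9, Theorem 1.3]; see also [7, 10]). FWL(2) graph-level counts $S$ if and only if every quotient of $S$ has treewidth at most 2.

**Fact 2.3** (Tutte [11], Nash-Williams [12]). A multigraph has two edge-disjoint spanning trees if and only if every partition of its nodes into $\rho$ parts has at least $2(\rho-1)$ edges between different parts.

### 2.3 $d$-DRFWL(2) tests

The test of [1] colors each pair $(u,v)$ with $\operatorname{dist}(u,v)\le d$. It starts from $U^{(0)}(u,v)=\operatorname{dist}(u,v)$ and iterates

$$U^{(t+1)}(u,v)=\mathrm{HASH}\Big(U^{(t)}(u,v),\ \{\!\!\{(U^{(t)}(u,w),U^{(t)}(w,v)):\operatorname{dist}(u,w),\operatorname{dist}(w,v)\le d\}\!\!\}\Big),\tag{2}$$

where HASH is injective. In [1] the multiset is split according to the two distances. This is equivalent, since colors record distances. A node $u$ is represented by the color of $(u,u)$, and the graph by the multiset of all colors. The $d$-DRFWL(2) GNNs have the same separating power as this test [1, Appendix B.3].

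## 3 $(d,s)$-Distance-Restricted FWL(2) GNNs

### 3.1 $(d,s)$-DRFWL(2) tests

Fix integers $1\le d\le s$. An **$s$-cluster** is a tuple $\mathbf x=(x_0,\dots,x_s)$ of nodes in which each $x_i$ with $i\ge1$ is equal or adjacent to an earlier entry.

The **$(d,s)$-DRFWL(2) test** colors the pairs with $\operatorname{dist}(u,v)\le d$, starting from $W^{(0)}(u,v)=\operatorname{dist}(u,v)$. All other pairs have the fixed value $\bot$ and are not stored. For a tuple $\mathbf x$, let $W^{(t)}[\mathbf x]$ be the matrix $(W^{(t)}(x_i,x_j))_{i,j}$. The update is

$$W^{(t+1)}(u,v)=\mathrm{HASH}\Big(W^{(t)}(u,v),\ \{\!\!\{(i,j,W^{(t)}[\mathbf x]):\mathbf x\text{ an }s\text{-cluster},\ x_i=u,\ x_j=v\}\!\!\}\Big),\tag{3}$$

where $i,j$ range over $0,\dots,s$. Nodes and graphs are represented as in Section 2.3.

The stored pairs are exactly those of $d$-DRFWL(2), so **the space is $O(\min\{n^2,n\Delta^d\})$**. There are at most $s!\,n(\Delta+1)^s$ clusters. They can be enumerated one at a time, and each reads and updates a constant number of entries in a hash table of pairs. Hence **an iteration takes $O(n\Delta^s)$ time**.

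At $s=2d$ both bounds agree with those of $d$-DRFWL(2), and no expressive power is lost.

**Theorem 3.1.** *For $s\ge 2d$, the $(d,s)$-DRFWL(2) test separates any two nodes or graphs that the $d$-DRFWL(2) test separates.*

The proof is in Appendix A.

### 3.2 $(d,s)$-DRFWL(2) GNNs

A **$(d,s)$-DRFWL(2) GNN** starts from an embedding $h^{(0)}_{uv}$ of $\operatorname{dist}(u,v)$ and applies layers

$$h^{(t+1)}_{uv}=f^{(t)}\Big(h^{(t)}_{uv},\ \sum_{(\mathbf x,i,j):\,x_i=u,\ x_j=v} m^{(t)}_{ij}\big(h^{(t)}[\mathbf x]\big)\Big),$$

followed by a permutation-invariant readout. Here $\mathbf x$ ranges over $s$-clusters, $f^{(t)}$ and $m^{(t)}_{ij}$ are MLPs, and $\bot$ is encoded by a fixed vector.

By induction, $h^{(t)}_{uv}$ is a function of $W^{(t)}(u,v)$. Conversely, only finitely many colors occur in a given iteration on a finite set of graphs, and MLPs interpolate any function on a finite set. We may thus let $m^{(t)}_{ij}$ output a one-hot code of $(i,j,W^{(t)}[\mathbf x])$, and the sum then encodes the multiset in (3). As in [13], it follows that the GNNs and the test count the same substructures.

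## 4 The cycle counting power of distance-restricted GNNs

We begin with the upper bound.

**Theorem 4.1.** *Let $1\le d\le s$. The $(d,s)$-DRFWL(2) GNNs node-level count all $\ell$-cycles and $\ell$-paths with $\ell\le d+s$. More generally, they node-level count every connected graph $S$ whose edges are covered by a walk of length at most $d+s$. The number of layers needed depends only on $S$, $d$ and $s$.*

Closed walks of length $d+s$ are easy to count: a stored pair accounts for $d$ steps, and a cluster for the other $s$. The difficulty is to subtract the walks that intersect themselves. The two arcs of such a walk may share many nodes, which a pair cannot remember. We show that self-intersections pay for themselves. A part of the walk that cannot be cut apart at two nodes contains two edge-disjoint spanning trees, so it can be enumerated at half its length.

For the lower bound we use a much more liberal model. A *label* $\lambda(G,\mathbf x)$ on node tuples is **admissible** if $\lambda(G,\mathbf x)=\lambda(H,\mathbf y)$ whenever there are homomorphisms $G\to H$ with $\mathbf x\mapsto\mathbf y$ and $H\to G$ with $\mathbf y\mapsto\mathbf x$. The atomic type and the full distance matrix of a tuple are admissible. So is the property of lying on a closed $\ell$-walk. Some restriction is necessary, since otherwise the label could be the count itself.

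For a possibly empty list $\pi$ of indices, write $\mathbf y_\pi=(y_{\pi_1},y_{\pi_2},\dots)$.

**Definition 4.2.** A *tuple network* of order $k$ has an admissible label $\lambda$ and keeps a state, initially $\bot$, for each node tuple of length $0,1,\dots,k$. The *view* of $\mathbf y$ consists of $\lambda(G,\mathbf y)$ and the states of all tuples $\mathbf y_\pi$, indexed by $\pi$. Each round has two steps.

1. Every tuple $\mathbf y$ computes a message $\operatorname{msg}(\mathbf y)$, possibly $\bot$, from its view.
2. Every tuple $\mathbf x$ computes its new state from its view and from $\{\!\!\{(\pi,\operatorname{msg}(\mathbf y)):\mathbf y_\pi=\mathbf x,\ \operatorname{msg}(\mathbf y)\ne\bot\}\!\!\}$.

The functions are arbitrary and may change between rounds. The output is the final state of the empty tuple. The *space* of a run is the largest number of states other than $\bot$ in a round. Its *time* is the largest number of messages other than $\bot$ in a round.

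The network is not charged for deciding which tuples are active, and that decision may depend on everything in the view. Both $d$-DRFWL(2) and $(d,s)$-DRFWL(2) are tuple networks with their stated costs. The label is the distance matrix, the states sit on pairs within distance $d$, and the messages come from triples or clusters respectively. One extra round initializes the states, and another performs the readout. FWL($k$), its local variants and loopy WL fit in the same way.

**Theorem 4.3.** *Let $\ell\ge3$, and let $1\le\sigma\le\tau$ be real numbers with*

$$\sigma+\tau<\ell\qquad\text{or}\qquad\tau<\lceil\ell/2\rceil .$$

*For every $\kappa>0$ there are graphs $G_0,G_1$ with the same $n$ and $\Delta$, different numbers of $\ell$-cycles, and different numbers of $\ell$-paths, that have the following property. Every tuple network that uses space at most $\kappa n\Delta^\sigma$ and time at most $\kappa n\Delta^\tau$ on both graphs gives them the same output, whatever its order and number of rounds.*

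The two graphs wind around an $\ell$-cycle and differ by a twist that can be moved along it. They have so many symmetries that every affordable tuple leaves a long stretch of the cycle untouched. The twist hides in that stretch.

Theorems 4.1 and 4.3 together give the exact trade-off.

**Corollary 4.4.** *Let $1\le d\le s$ and $\ell\ge3$ be integers. A tuple network with $O(n\Delta^d)$ space and $O(n\Delta^s)$ time can count $\ell$-cycles if and only if $\ell\le d+s$. The same holds for $\ell$-paths. With no separate limit on space, the least achievable exponent of $\Delta$ in space plus time is $\lceil\ell/2\rceil$. All these bounds are attained by $(d,s)$-DRFWL(2).*

For example, the exponents $(2,4)$ of 2-DRFWL(2) are on the optimal frontier for 6-cycles. Reducing the time to $n\Delta^3$ is possible, but it requires space exponent 3. The exponents $(3,6)$ of 3-DRFWL(2) are not optimal for 7-cycles: the pair $(3,4)$ suffices, and $(3,6)$ reaches 9-cycles.

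Our last theorem concerns the unmodified model of [1].

**Theorem 4.5.** *Let $S$ be a connected graph of any size.*

1. *2-DRFWL(2) GNNs node-level count $S$ if and only if FWL(2) graph-level counts $S$ and $S$ is not the 7-cycle.*
2. *For $d\ge3$, $d$-DRFWL(2) GNNs node-level count $S$ if and only if FWL(2) graph-level counts $S$.*

This contains the positive statements of [1, Theorems 4.4–4.6 and 4.8]. Since FWL(2) counts paths with up to six edges [4], it also raises the path length established in [1] for $d=2$ from 4 to 6.

The theorems of this section are proved in Appendix B.

## 5 Related works

**The cycle counting power of GNNs.** The closest work is [1], whose stored pairs we keep. Length 7 is the limit for FWL(2) [4, 5]. It is also reached by Local 2-GNNs [7] and spectral invariant GNNs [14], which store all $n^2$ pairs. Loopy WL [6] reaches every length by aggregating over the cycles themselves, and its worst-case time corresponds to the end $(1,\ell-1)$ of our trade-off. The idea of aggregating over several nodes at once while storing only pairs is due to Feng et al. [15]. Their instance N²-FWL is proved to count up to 6-cycles. Rule (3) is a local variant of that idea.

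**Homomorphism counts and algorithms.** Counting subgraphs through quotients goes back to Lovász [8] and is the basis of [16]. The link between tree decompositions and color refinement comes from [17, 18], and was developed for GNNs in [7]. Lemma B.1 adapts that argument. Björklund, Husfeldt, Kaski and Koivisto [19] count connected patterns by a meet-in-the-middle sieve, which gives an exponent of about $\ell/2$ for paths and cycles. That exponent is therefore known for sequential algorithms, and a network storing all connected $(d+1)$-tuples could likewise cut a cycle into two arcs. The new content of Theorem 4.1 is that pairs suffice along the whole trade-off (Lemma B.2).

**Lower bounds.** The impossibility results in [1, 4, 7, 9] concern fixed architectures. Tahmasebi, Lim and Jegelka [20] give an information-theoretic bound for models that pool over derived graphs. Theorem 4.3 constrains only the numbers of states and messages. Its movable twist is the one of Cai, Fürer and Immerman [21], and its base graph is a layered de Bruijn graph. Bounding size from below by orbit size is a standard method for symmetric circuits (see [22]).

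## 6 Conclusion and limitations

Tuple networks with $O(n\Delta^d)$ space and $O(n\Delta^s)$ time count cycles of length exactly up to $d+s$, and distance-restricted pairs suffice to reach this limit.

The results concern expressive power, and we report no experiments. The constants grow quickly with $s$, so the gains are asymptotic in $\Delta$. The lower bound does not cover methods outside Definition 4.2, such as node identifiers, spectral encodings, fast matrix multiplication, or saving memory by processing one root node at a time. We do not know whether non-integer points on the line $\sigma+\tau=\ell$ can be attained.

## Appendix A. Proof of the theorem in Section 3

A color *determines* a quantity if the quantity is a function of the color, with the same function for all graphs. The color of a pair determines its earlier colors, and hence its distance. For a map $g:X\to V(G)$, put $W^{(t)}[g]=(W^{(t)}(g(p),g(q)))_{p,q\in X}$.

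The following lemma lets the test aggregate over tuples that are linked by stored pairs instead of edges.

**Lemma A.1.** *Let $T$ be a tree on a set $X$, with integer edge lengths $1\le\delta_{pq}\le d$ of total at most $s$. Let $a,b\in X$, possibly equal, and let $t\ge1$. If $\operatorname{dist}(u,v)\le d$, then $W^{(t+1)}(u,v)$ determines the multiset of matrices $W^{(t)}[g]$ over all $g:X\to V(G)$ such that*

$$g(a)=u,\qquad g(b)=v,\qquad \operatorname{dist}(g(p),g(q))\le\delta_{pq}\ \text{ for all }pq\in E(T).$$

*Proof.* Replace each edge $pq$ by a path of length $\delta_{pq}$. This gives a tree $T'$ with $m\le s$ edges. Order its nodes $y_0,\dots,y_m$ so that each node after the first has an earlier neighbor. Call a map $T'\to G$ *lazy* if it sends adjacent nodes to equal or adjacent nodes.

Lazy maps correspond bijectively to the $s$-clusters $\mathbf x$ such that $\operatorname{dist}(x_i,x_j)\le1$ for each edge $y_iy_j$, and $x_i=x_0$ for $i>m$. These conditions can be read from $W^{(t)}[\mathbf x]$. By (3), for every $t\ge0$, the color $W^{(t+1)}(u,v)$ thus determines the multiset of matrices $W^{(t)}[g'|_X]$ over the lazy maps $g'$ with $a\mapsto u$ and $b\mapsto v$.

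Apply this first to a single edge of length $\delta\le d\le s$, with $t=0$. It shows that $W^{(1)}(u,v)$ determines the number $L_\delta(u,v)$ of lazy maps of a $\delta$-path with ends $u,v$. This number is positive exactly when $\operatorname{dist}(u,v)\le\delta$.

For general $T$, a map $g:X\to V(G)$ has $\prod_{pq\in E(T)}L_{\delta_{pq}}(g(p),g(q))$ lazy extensions. The product is positive exactly when $g$ satisfies the distance conditions, and for $t\ge1$ it is then a function of $W^{(t)}[g]$. Dividing the multiplicity of each matrix by this product gives the required multiset. ∎

*Proof of Theorem 3.1.* We show by induction that $W^{(t+1)}(u,v)$ determines $U^{(t)}(u,v)$. The case $t=0$ is clear. Apply Lemma A.1 to a path from $a$ to $b$ with two edges, each of length $d$. It shows that $W^{(t+2)}(u,v)$ determines the multiset of pairs $(W^{(t+1)}(u,w),W^{(t+1)}(w,v))$ over all $w$ within distance $d$ of both $u$ and $v$. By the induction hypothesis and (2), it determines $U^{(t+1)}(u,v)$. ∎

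## Appendix B. Proofs of theorems in Section 4

A *tree decomposition* of $F$ is a tree of nonempty node sets, called bags. Each edge must lie in a bag, and the bags containing any given node must form a nonempty subtree.

Call $X\subseteq V(F)$ **$(d,s)$-linked** if there is a tree on $X$ whose edges $pq$ satisfy $\operatorname{dist}_F(p,q)\le d$ and $\sum_{pq}\operatorname{dist}_F(p,q)\le s$. The node set of a connected subgraph with at most $s$ edges is an example. We use two kinds of tree decomposition of a connected graph $F$.

- In a **$(d,s)$-decomposition**, every bag is $(d,s)$-linked, and adjacent bags share either one node or two nodes at distance at most $d$.
- In a **$d$-triangulation**, every bag has at most three nodes, pairwise at distance at most $d$. After merging equal adjacent bags, adjacent bags share one or two nodes.

If every block of $F$ has a decomposition of one of these kinds, then so does $F$: join the decompositions at the cut nodes.

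**Lemma B.1.** *Let $F$ be connected and $r\in V(F)$. For some $t$ independent of $G$, the number $\hom(F,r;G,u)$ is determined*

1. *by $W^{(t)}(u,u)$, if $F$ has a $(d,s)$-decomposition;*
2. *by $U^{(t)}(u,u)$, if $F$ has a $d$-triangulation.*

*Proof.* Call a map $g$ from a bag to $V(G)$ *valid* if it sends edges to edges, and if $\operatorname{dist}_G(g(p),g(q))\le\operatorname{dist}_F(p,q)$ whenever $\operatorname{dist}_F(p,q)\le d$. Homomorphisms do not increase distances. So a map $V(F)\to V(G)$ is a homomorphism exactly when it is valid on every bag.

Root the decomposition at a bag containing $r$. Let $\{a_X,b_X\}$ be the intersection of a bag $X$ with its parent, where $a_X=b_X$ is allowed. At the root put $a_X=b_X=r$. Let $\varphi_X(u,v)$ count the maps, defined on $X$ and the bags below it, that are valid on each of these bags and send $a_X\mapsto u$, $b_X\mapsto v$. Then

$$\varphi_X(u,v)=\sum_{\substack{g:X\to V(G)\text{ valid}\\ g(a_X)=u,\ g(b_X)=v}}\ \prod_{Y\text{ child of }X}\varphi_Y\big(g(a_Y),g(b_Y)\big).\tag{4}$$

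By validity, each pair $(g(a_Y),g(b_Y))$ is within distance $d$. We show, from the leaves upward, that $\varphi_X(u,v)$ is determined by the color of $(u,v)$ after a number of iterations independent of $G$. At the root this proves the lemma.

(1) For large $t$, both the validity of $g$ and the product in (4) are functions of $W^{(t)}[g]$. Take the tree that links $X$, with lengths $\delta_{pq}=\operatorname{dist}_F(p,q)$. Every valid $g$ satisfies the conditions of Lemma A.1, so $W^{(t+1)}(u,v)$ determines (4).

(2) By induction on $t$, the color $U^{(t)}(u,v)$ determines $U^{(t)}(v,u)$. The terms $w=u$ and $w=v$ in (2) show that $U^{(t+1)}(u,v)$ determines $U^{(t)}(u,u)$ and $U^{(t)}(v,v)$. Hence the summand of (4), including the indicator of validity, is a product of determined functions of pairs. It vanishes unless all these pairs are within distance $d$.

If $\psi$ and $\psi'$ are determined and vanish beyond distance $d$, then (2) shows that $\sum_w\psi(u,w)\psi'(w,v)$ is determined for $\operatorname{dist}(u,v)\le d$. Since $|X|\le3$, this operation sums out the nodes of $X\setminus\{a_X,b_X\}$ one at a time. ∎

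### B.1 Proof of Theorem 4.1

**Lemma B.2.** *Let $1\le d\le s$. If the edges of a connected graph $F$ are covered by a walk of length $\ell\le d+s$, then $F$ has a $(d,s)$-decomposition.*

*Proof.* Let $M$ be the multigraph with one edge for each step of the walk, so that the walk is an Euler trail of $M$. A walk that leaves a block can return only through the same cut node. Each block therefore inherits a covering walk of length at most $\ell$, and it suffices to treat one block. If the block has at most two nodes, or if $\ell\le s$, one bag suffices. So assume that $M$ is 2-connected with at least three nodes, and that $\ell>s\ge d$.

A *segment* is a nonempty run of consecutive edges of the walk, and its *ends* are its first and last node. We write $|A|$ for the number of edges of $A$ and $V(A)$ for its node set, with $V(\emptyset)=\emptyset$. A segment $A$ is *separating* if every node of $A$ that is incident with an edge outside $A$ is an end of $A$. Single edges are separating, and so is the whole walk.

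Suppose that $A$ is separating and is not the whole walk. Each component formed by the remaining edges meets $A$ only in its ends. It must meet $A$ in two nodes, since $M$ is 2-connected. Hence

$$\text{the ends of }A\text{ are distinct, and the remaining edges form a connected multigraph containing both.}\tag{5}$$

**Step 1: a shortest long segment.** Let $P$ be a shortest separating segment with $|P|\ge d$. Let it run from $x$ to $y$, and let $Q$ consist of the other edges. Then $|Q|\le s$.

If the walk is closed, deleting its last edge leaves a separating segment of length $\ell-1\ge d$. So $Q$ can be empty only if the walk is open. Together with (5), this gives $x\ne y$.

Regard $P$ as a multigraph. Let $P_1$ be its initial part up to and including its last bridge, with $P_1$ empty if there is no bridge. Let $z$ be the node where $P_1$ ends, with $z=x$ if $P_1$ is empty. Let $P_2$ be the rest of $P$.

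Suppose first that $P_2$ is empty. Then $y$ has degree 1 in $P$. Deleting the last edge of $P$ leaves either nothing or a separating segment, so $|P|=d$ by minimality. Then $Q$ is nonempty, and by (5) the two bags $V(P)$ and $V(Q)$ form a $(d,s)$-decomposition.

From now on $P_2$ is nonempty. A trail cannot return across a bridge, so $P_1$ and $P_2$ share no node other than $z$, and $P_2$ has no bridge. It follows that $P_2$ is separating, and that $P_1$ is empty or separating. Minimality gives $|P_1|<d$. Also $z\neq y$, by (5) if $P_2\ne P$ and by $x\ne y$ otherwise.

**Step 2: compressing $P_2$.** Partition $P_2$ into consecutive separating segments $A_1,\dots,A_k$. Let $K$ be the multigraph with one edge $e_i$ joining the ends of $A_i$, for each $i$. Choose the partition so that $K$ has no bridge and, subject to this, $k$ is minimal. The partition into single edges shows that such a choice exists.

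The edges $e_1,\dots,e_k$ form an Euler trail of $K$ from $z$ to $y$. Since $z\ne y$ and $K$ has no bridge, $k\ge2$. So every $A_i$ is shorter than $P$, and hence $|A_i|<d$.

*Claim. No nonempty set $Y\subseteq V(K)\setminus\{z,y\}$ has exactly two edges of $K$ leaving it.*

Suppose that $Y$ is such a set. The trail enters $Y$ once, by an edge $e_i$ from a node $x'$. It leaves once, by an edge $e_j$ to a node $y'$, where $i<j$. The edges incident with $Y$ are exactly $e_i,\dots,e_j$. We check that $A=A_i\cdots A_j$ is separating.

Let $p\in V(A)$ be incident with an edge $f$ outside $A$. Then $p$ is an end of one of $A_i,\dots,A_j$, so $p\in Y\cup\{x',y'\}$. If $f$ lies outside $P_2$, then $p\in\{z,y\}$. If $f$ lies in some $A_h$ with $h\notin[i,j]$, then $p$ is an end of $A_h$, so $e_h$ is incident with $p$. In both cases $p\notin Y$. Thus $p$ is an end of $A$.

Replacing $A_i,\dots,A_j$ by $A$ gives a multigraph $K'$ on $V(K)\setminus Y$ with fewer edges. Any cut of $K'$ becomes a cut of $K$ of the same size when $Y$ is added to the side of $x'$. So $K'$ has no bridge. This contradicts the choice of $k$ and proves the claim.

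**Step 3: two spanning trees.** A cut of $K$ that separates $z$ from $y$ has odd size. Since $K$ has no bridge, its size is at least 3. Every other cut has positive even size, which is at least 4 by the claim.

Consider a partition of $V(K)$ into $\rho\ge2$ parts. At most two parts contain exactly one of $z,y$. So at least $(4\rho-2)/2\ge2(\rho-1)$ edges join different parts, and Fact 2.3 gives two edge-disjoint spanning trees of $K$. Give $e_i$ the weight $|A_i|$. The lighter tree $T$ has weight

$$w\le|P_2|/2 .$$

The ends of each $e_i$ are at distance at most $|A_i|<d$ in $F$.

**Step 4: the decomposition.** We use a star with a central bag $X\supseteq V(K)$. Its leaves are $V(A_1),\dots,V(A_k)$ and at most one further bag.

*Case (a): $Q$ is empty.* Then $P=M$ has no bridge, so $P_1$ is empty. Take $X=V(K)$. It is linked by $T$, since $w\le\ell/2\le s$.

*Case (b): $Q$ is nonempty and $|P_1|+w\le d$.* Take $X=V(P_1)\cup V(K)$, and the further leaf $V(Q)$. The edges of $P_1$ and $T$ connect $X$ with total weight at most $d$. So $X$ is linked and $\operatorname{dist}_F(x,y)\le d$. The leaf $V(Q)$ meets $X$ in $\{x,y\}$, and it is linked by (5) and $|Q|\le s$.

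*Case (c): $Q$ is nonempty and $|P_1|+w>d$.* Take $X=V(Q)\cup V(K)$, and the further leaf $V(P_1)$ if $P_1$ is nonempty. This leaf is linked and meets $X$ in $\{x,z\}$, with $\operatorname{dist}_F(x,z)\le|P_1|<d$. Both $Q$ and $T$ contain $y$, so their edges connect $X$. The total weight is

$$|Q|+w=\ell-|P_1|-|P_2|+w\le\ell-|P_1|-w<\ell-d\le s,$$

so $X$ is linked.

In all cases every edge lies in a bag, and each leaf $V(A_i)$ is linked. Since $A_i$ is separating, it meets other bags only in its two ends. These lie in $X$ and are at distance less than $d$. In particular, every node that lies in two leaves also lies in $X$. The star is therefore a $(d,s)$-decomposition. ∎

*Proof of Theorem 4.1.* A walk covering the edges of $S$ maps to a walk of the same length covering the edges of any quotient of $S$. By Lemmas B.2 and B.1, for some $t$ independent of $G$, the color $W^{(t)}(u,u)$ determines all rooted homomorphism counts of these quotients. By (1) it determines $C(S,u,G)$. Section 3.2 transfers this to the GNNs. ∎

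### B.2 Proof of Theorem 4.3

**Parameters.** We choose an integer $d$ and a rational number $c$ as follows.

- *Case I: $\sigma+\tau<\ell$.* Put $d=\lfloor\sigma\rfloor$, and choose $c$ with $\sigma<c<\ell-\tau$.
- *Case II: otherwise.* Then $\ell/2\le\tau<\lceil\ell/2\rceil$, so $\ell$ is odd. Put $c=d=(\ell-1)/2$.

In both cases

$$1\le d\le c\le\ell-1,\qquad 2d<\ell,\qquad c+\tau<\ell .$$

Fix a positive integer $N$ with $Nc\in\mathbb Z$, and let $q$ be a large integer.

**The graphs.** For $i\in\mathbb Z_\ell$, let $J_i=\{Ni,\dots,Ni+Nc-1\}\subseteq\mathbb Z_{N\ell}$. The base graph $B$ has the nodes $(i,\alpha)$ with $\alpha:J_i\to\mathbb Z_q$, and we call $i$ the *layer* of the node. Join $(i,\alpha)$ to $(i+1,\alpha')$ if $\alpha$ and $\alpha'$ agree on $J_i\cap J_{i+1}$. We say that this edge has *position* $i\in\{0,\dots,\ell-1\}$. The graph $B$ is $2q^N$-regular.

For $b\in\{0,1\}$, the graph $G_b$ has node set $V(B)\times\{0,1,*\}$. For each edge $\beta\beta'$ of $B$, at position $i$, join $(\beta,a)$ to $(\beta',a')$ in the following two situations:

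- $a=*$ or $a'=*$;
- $a,a'\in\{0,1\}$ and $a+a'\equiv b\cdot\mathbf 1[i=\ell-1]\pmod 2$.

Edges of the second kind are called *binary*. Layers and positions are inherited from $B$. Both graphs have $n=3\ell q^{Nc}$ and $\Delta=6q^N$.

To *flip* a layer is to exchange $(\beta,0)$ and $(\beta,1)$ throughout it. Flipping all layers gives an automorphism $\iota$ of both graphs. For a position $e$, let $f_e$ flip the layers $e+1,\dots,\ell-1$, so that $f_{\ell-1}$ is the identity. Then

$$f_e\text{ is an isomorphism }G_0\to G_1\text{ once the binary edges at position }e\text{ are deleted from both.}\tag{6}$$

**Lemma B.3.** *$G_0$ has more $\ell$-cycles and fewer $\ell$-paths than $G_1$.*

*Proof.* Classify the copies by the set of positions at which they have a binary edge. If this set omits some $e$, then $f_e$ is a bijection between the corresponding classes in $G_0$ and $G_1$.

Each remaining copy consists of exactly one binary edge at each position. It is therefore traced by a binary walk that goes once around the layers in the increasing direction. The two graphs have equally many such walks, namely two for each such walk in $B$.

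In $G_1$ the first and last bits of such a walk differ. So none of these walks is closed, and they trace distinct $\ell$-paths. In $G_0$ the open ones again trace distinct $\ell$-paths, but some are closed, for instance those through the nodes $((i,\mathbf 0),0)$. Both claims follow. ∎

The layers occupied by a nonempty tuple $\mathbf x$ cut the cycle $\mathbb Z_\ell$ into *gaps*. A gap is the set of positions between one occupied layer and the next, and the gap lengths sum to $\ell$.

A position is **free** for $\mathbf x$ if it lies in a gap of length greater than $d$. The tuple is **narrow** if it has a gap of length at least $\ell-d$. Since $2d<\ell$, the free positions of a narrow tuple form exactly one gap. By convention the empty tuple is narrow, and all positions are free for it.

**Lemma B.4.** *Let $q$ be large in terms of $\kappa,\ell,\sigma,\tau,c$ and $N$. Consider a tuple network within the budget of Theorem 4.3 on $G_b$. Every tuple with a message other than $\bot$ has a free position, and every tuple with a state other than $\bot$ is narrow.*

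*Proof.* The group $\mathbb Z_q^{N\ell}$ acts on $G_b$ by automorphisms, with $\gamma$ sending $((i,\alpha),a)$ to $((i,\alpha+\gamma|_{J_i}),a)$. Admissible labels are invariant under automorphisms. By induction, so are states and messages.

Let $\mathbf x$ be nonempty, with gap lengths $g_1,\dots,g_m$, and put $E(\mathbf x)=\sum_j\min\{g_j,c\}$. The union of the sets $J_i$ over the layers of $\mathbf x$ has $NE(\mathbf x)$ elements. So the orbit of $\mathbf x$ has size $q^{NE(\mathbf x)}$.

If $\mathbf x$ sends a message, then so does its whole orbit, and

$$q^{NE(\mathbf x)}\le\kappa n\Delta^\tau=3\ell\kappa\,6^\tau q^{N(c+\tau)} .$$

The value $E(\mathbf x)$ depends only on a subset of $\mathbb Z_\ell$, so it takes finitely many values. For large $q$ we conclude that $E(\mathbf x)\le c+\tau$. In the same way, a tuple with a state satisfies $E(\mathbf x)\le c+\sigma$.

In both situations $E(\mathbf x)<\ell=\sum_jg_j$. Hence some gap, say the first, has length $g_1>c\ge d$. This provides a free position.

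Now let $\mathbf x$ have a state. In Case II, $g_1\ge d+1=\ell-d$. In Case I, $\sum_{j\ge2}\min\{g_j,c\}\le\sigma<c$. Each of these minima then equals $g_j$, so $\sum_{j\ge2}g_j\le\lfloor\sigma\rfloor=d$. In both cases $\mathbf x$ is narrow. ∎

**Lemma B.5.** *Let $e$ be free for $\mathbf y$.*

1. *The position $e$ is free for every $\mathbf y_\pi$.*
2. *Every admissible label satisfies $\lambda(G_0,\mathbf y)=\lambda(G_1,f_e\mathbf y)$.*
3. *If $\mathbf y$ is narrow and $e'$ is also free for it, then $f_e\mathbf y$ equals $f_{e'}\mathbf y$ or $\iota f_{e'}\mathbf y$.*

*Proof.* (1) Removing entries only enlarges gaps.

(2) The gap containing $e$ has length at least 2, so no two entries of $\mathbf y$ are joined at position $e$. Send each entry $v$ of $\mathbf y$ to $f_ev$, and every other node $(\beta,a)$ to $(\beta,*)$. Edges between entries are preserved by (6). Every other edge is preserved because one of its ends receives $*$. This is a homomorphism $G_0\to G_1$ with $\mathbf y\mapsto f_e\mathbf y$. The same construction works in the opposite direction.

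(3) Say $e<e'$. Then $f_e$ and $f_{e'}$ differ by flipping the layers $e+1,\dots,e'$. Since $e$ and $e'$ lie in the same gap, these layers contain either all entries of $\mathbf y$ or none. ∎

*Proof of Theorem 4.3.* Fix a network that is within the budget on both graphs. Write $\operatorname{st}^{(t)}_b$ for its states on $G_b$ after $t$ rounds. We prove by induction that

$$\operatorname{st}^{(t)}_0(\mathbf x)=\operatorname{st}^{(t)}_1(f_e\mathbf x)\qquad\text{whenever }e\text{ is free for }\mathbf x.\tag{7}$$

For the empty tuple, (7) says that the outputs agree. Lemma B.3 then completes the proof.

Initially all states are $\bot$. Assume (7) for $t$. By parts 1 and 2 of Lemma B.5, whenever $e$ is free for $\mathbf y$, the view of $\mathbf y$ in $G_0$ equals the view of $f_e\mathbf y$ in $G_1$. Their messages therefore agree as well.

Let $e$ be free for $\mathbf x$. If $\mathbf x$ is not narrow, then neither is $f_e\mathbf x$, and both new states are $\bot$ by Lemma B.4. So let $\mathbf x$ be narrow. The views of $\mathbf x$ and $f_e\mathbf x$ agree, and it remains to compare the messages they receive.

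Group the possible senders $\mathbf y$ by the index list $\pi$ and by the sequence of layers of $\mathbf y$. The free positions are the same throughout a group. If there are none, then by Lemma B.4 the group sends nothing in either graph.

Otherwise, choose a position $e'$ that is free for the group. It is also free for $\mathbf x=\mathbf y_\pi$. By Lemma B.5(3), some $f\in\{f_{e'},\iota f_{e'}\}$ satisfies $f\mathbf x=f_e\mathbf x$. The map $f$ is a bijection that preserves layers. So it takes the tuples of the group with $\mathbf y_\pi=\mathbf x$ bijectively to those with $\mathbf y_\pi=f_e\mathbf x$. It preserves their messages, since $f_{e'}$ does and $\iota$ is an automorphism of $G_1$.

Thus $\mathbf x$ and $f_e\mathbf x$ receive the same multiset, and (7) holds for $t+1$. ∎

### B.3 Proof of Theorem 4.5

**Lemma B.6.** *If every quotient of $S$ has treewidth at most 2, then no quotient of $S$ contains a path on eight nodes.*

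*Proof.* Suppose that a quotient $F$ contains a path $p_1\cdots p_8$. Any two of the four pairs

$$\{p_1,p_4\},\quad\{p_2,p_6\},\quad\{p_3,p_7\},\quad\{p_5,p_8\}$$

are joined by an edge of the path. Identify each pair that is non-adjacent in $F$. The result is again a quotient of $S$. Contracting the remaining pairs shows that it has a $K_4$ minor, so its treewidth is at least 3. ∎

**Lemma B.7.** *Let $F$ be connected, with treewidth at most 2 and no path on eight nodes. Then $F$ has a 3-triangulation. Unless $F$ is the 7-cycle, it has a 2-triangulation.*

*Proof.* It suffices to treat a block $D$ of $F$ with at least three nodes. Let $R$ be a longest cycle of $D$, so that $|R|\le7$. Any two nodes of $D$ lie on a common cycle, so $D$ has diameter at most $\lfloor|R|/2\rfloor$. Any tree decomposition of $D$ of width 2 is thus a 3-triangulation, and it is a 2-triangulation if $|R|\le5$.

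Two cases remain. We use that $F$ contains no subdivision of $K_4$, and that the triangles of a triangulated polygon form a tree decomposition of it.

*Case $|R|=7$.* The graph $F$ has no node outside $R$, since it is connected and has no path on eight nodes. If $F$ is not the 7-cycle, then $R$ has a chord. Two crossing chords would give a subdivision of $K_4$. So the chords cut $R$ into polygons with at most six sides. Each of these has a triangulation whose diagonals join nodes two steps apart on that polygon; in a hexagon, join alternate nodes. The triangles form a 2-triangulation.

*Case $|R|=6$.* Number the nodes of $R$ by $\mathbb Z_6$. No component of $F-V(R)$ has an edge, since there would then be a path on eight nodes. So each node of $D$ outside $R$ has all its neighbors on $R$. It has at least two by 2-connectivity, and at most two because three would give a subdivision of $K_4$. The two neighbors are not consecutive, since $R$ is longest.

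Call a diagonal of $R$ *forced* if it is an edge, or if it is the neighborhood of a node of $D$ outside $R$. The ends of a forced diagonal are at distance at most 2. No two forced diagonals cross, again because of $K_4$.

It suffices to extend the forced diagonals to a triangulation of $R$ in which every diagonal joins nodes at distance at most 2. The bags are then the triangles, together with the closed neighborhood of each outside node, attached to a triangle that contains its two neighbors. There are three possibilities.

- Some forced diagonal joins opposite nodes. Then any extension works, because all other diagonals that do not cross it have the form $\{i,i+2\}$.
- All forced diagonals have the form $\{i,i+2\}$, with $i$ of one parity. Then we use the triangle on the nodes of that parity.
- All forced diagonals have this form, and both parities occur. Up to rotation, they are then exactly $\{0,2\}$ and $\{3,5\}$. They cannot both be neighborhoods of outside nodes $z,z'$, since $z,0,1,2,3,4,5,z'$ would be a path on eight nodes. So one of them is an edge. Hence $\operatorname{dist}(0,3)\le2$, and we add the diagonal $\{0,3\}$. ∎

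*Proof of Theorem 4.5.* Suppose that $d$-DRFWL(2) GNNs node-level count $S$. Summing over the nodes shows that the $d$-DRFWL(2) test graph-level counts $S$. So does FWL(2), which separates all graphs that this test separates [1, Theorem 3.2]. For $d=2$ the 7-cycle is excluded by [1, Theorem 4.7], or by Theorem 4.3 with $(\sigma,\tau)=(2,4)$. This proves both "only if" statements.

Conversely, suppose that FWL(2) graph-level counts $S$. By Fact 2.2 and Lemma B.6, every quotient of $S$, including $S$ itself, satisfies the hypotheses of Lemma B.7. A 3-triangulation is a $d$-triangulation for every $d\ge3$, so Lemma B.1 and (1) give part 2. Part 1 follows in the same way once we show that $S$ has the 7-cycle as a quotient only if $S$ is the 7-cycle.

Let $\psi:S\to\mathbb Z_7$ be such a quotient map. Give each oriented edge $uv$ of $S$ the increment $\psi(v)-\psi(u)\in\{+1,-1\}$, regarded as an integer.

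Suppose that the increments sum to zero around every cycle of $S$. Then $\psi$ lifts to a map $S\to\mathbb Z$ that changes by $\pm1$ along each edge. Since $\psi$ covers all seven edges of $\mathbb Z_7$, the lift takes two values that differ by at least 7. A path joining the corresponding nodes has at least eight nodes, which is impossible.

Hence some cycle of $S$ has a nonzero sum. That sum is a multiple of 7, so the cycle has length at least 7. Since $S$ is connected and has no path on eight nodes, it has exactly seven nodes. Thus $\psi$ identifies no nodes, and $S$ is the 7-cycle. ∎
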